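\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\xd}{\xi_{\mathrm{dup}}}
\newcommand{\xc}{\xi_{\mathrm{cpp}}}
\newcommand{\Er}{E_{\mathrm{res}}}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}
\title{The Price of Parity in Age of Information Patrols:\\ When the Longest Route Beats the Shortest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A vehicle patrolling a graph of total length $L$ incurs a time-average Age of Information (AoI) of at least $L^2/2$, and an Eulerian cycle attains this value. We ask how much the odd-degree nodes must add to it, and how well a route can do by traversing every edge twice. For $k$-edge-connected graphs with no edge longer than $\lambda L$, we prove that the worst-case ratio of the optimal AoI to $L^2/2$ is $1+\Theta(1/k^2+\lambda/k)$. A polynomial-time scheme that duplicates every edge achieves this order, whereas the worst-case ratio of the best Chinese postman route is $1+\Theta(1/k)$. For large graphs with linear edge expansion and lengths in a fixed positive range, we show that the optimum over all policies is $\frac L2(L+Q+o(1))$, where $Q$ is the value of an explicit convex quadratic program. Duplicating every edge again attains it. For the random graph $G(n,p)$ with fixed $0<p<1$ and lengths uniform on $(0,10)$, the optimum is $\frac L2\big(L+\frac{10+o(1)}{3p\ln n}\big)$ with high probability, and no postman route attains this second-order term.
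\end{abstract}
\end{frontmatter}

\section{Introduction}

An unmanned aerial vehicle (UAV) that inspects power lines or pipelines has to return to every point of the network again and again. The Age of Information (AoI) \cite{KYG} of a point is the time since its last inspection. Wang and Xu \cite{WX} introduced the problem of minimizing the time average of this age, integrated over the edges of a graph of total length $L$. They proved that the AoI is at least $L^2/2$, with equality along an Eulerian cycle.

For graphs with odd-degree nodes, they gave two 2-approximations. The \emph{duplicated edge scheme} traverses every edge twice per period. The \emph{CPP scheme} follows a solution of the Chinese Postman Problem \cite{EJ}, and so repeats as little as possible. They observed that repeated visits should be evenly spaced, and gave a five-node example in which duplication pays. Their experiments with random and greedy routes, however, favor the CPP scheme more and more as the graph becomes larger or denser.

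This raises a question. \emph{How evenly can a route space its two visits to every edge, and how much of the AoI above $L^2/2$ is then really forced by the odd nodes?}

The closest work on spacing that we know concerns patrolling games. Alpern, Lidbetter and Papadaki \cite{ALP} use a double cover of a leafless network whose return times are at least the girth. For two nodes joined by an odd number of parallel arcs, they obtain return times of at least $L$ minus the longest arc, and they point to the general problem of maximizing the shortest return time. Bui and Lidbetter \cite{BL} study the game on complete networks by means of 1-factorizations. Le \cite{Le} constructs Eulerian cycles without short subcycles in Eulerian graphs of large minimum degree. These papers do not treat the average age.

We answer the question for well-connected graphs. Our contributions are as follows.
\begin{itemize}
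\item \emph{(Evenly spaced routes):} Every $k$-edge-connected graph with no edge longer than $\lambda L$ has a route that traverses each edge twice and has all return times equal to $(1+O(1/k+\lambda))L$ (Theorem~\ref{thm:space}).

\item \emph{(Worst-case price of parity):} Over these graphs, the worst relative excess of the optimal AoI over $L^2/2$ is $\Theta(1/k^2+\lambda/k)$, while that of the best CPP route is $\Theta(1/k)$ (Theorem~\ref{thm:worst}). The upper bound comes from a polynomial-time duplicated edge scheme. The lower bound holds for all policies, including non-periodic ones.

\item \emph{(Exact second-order term):} For large graphs with linear edge expansion and lengths in a fixed positive range, we determine the optimal AoI up to $o(L)$ (Theorem~\ref{thm:dense}). This error is smaller than the cost of one wasted edge traversal per time $L$. We also determine the excess asymptotically for the random model used in \cite{WX}, with $p$ fixed and $n\to\infty$ (Theorem~\ref{thm:random}).
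\end{itemize}

Our routes generalize the parallel-arc tour of \cite{ALP}, with disjoint postman sets in place of arcs. Correcting parities inside disjoint spanning trees is an idea of Jaeger \cite{Ja}; see DeVos and Seymour \cite{DS} for packings of such sets. The dense case uses the standard combination of a random reserve and a near-perfect hypergraph coloring \cite{PS,Ka}.

Section~\ref{sec:excess} defines the excess AoI and derives lower bounds. Section~\ref{sec:stagger} presents the routing scheme and its worst-case analysis. Section~\ref{sec:dense} treats dense and random graphs, and Section~\ref{sec:end} concludes.

\section{The Excess AoI}\label{sec:excess}

Let $\G=(V,E)$ be a connected simple graph with $n$ nodes and lengths $l(e)>0$. Put $L=l(E)$ and $\ell=\max_e l(e)$. As in \cite{WX}, a policy $\psi\in\F$ moves at unit speed and never stops or turns inside an edge. With $\Delta(z,t)$ denoting the age of the point $z$ at time $t$, its AoI is
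\[
\overline\Delta(\G;\psi)=\liminf_{t\to\infty}\frac1t\int_0^t\!\!\int_{\G}\Delta(z,u)\,dz\,du .
\]
We define the \emph{excess} $\xi(\psi)$ by
\[
\overline\Delta(\G;\psi)=\tfrac L2\big(L+\xi(\psi)\big).
\]
A \emph{route} is a closed walk through all edges, repeated forever. Following \cite{WX}, $\F_1$ is the set of routes that use each edge once or twice, and $\F_2$ is the set of those that use each edge exactly twice. Let $\xi^*$, $\xd$ and $\xc$ be the infima of $\xi$ over $\F$, over $\F_2$ and over the shortest routes, respectively.

Let $T$ be the set of odd-degree nodes. An edge set is a \emph{join} if its odd-degree nodes are exactly $T$, and it is \emph{even} if it has none. We call it \emph{spanning} if it contains a spanning tree. We use two classical facts throughout. First, for every $U\subseteq V$ of even size, a spanning tree has a subset whose odd-degree nodes are exactly $U$. Second, a $k$-edge-connected graph has $\lfloor k/2\rfloor$ edge-disjoint spanning trees \cite{NW,Tu}, and they can be found in polynomial time.

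Suppose that $R\in\F_1$ traverses $E_1$ once and $E_2$ twice. Then $E_1$ is even and $E_2$ is a join. In our notation, Lemmas 5 and 8 of \cite{WX} read
\begin{equation}\label{eq:WX}
\frac{l(E_1)\,l(E_2)}{2L}\le\xi(R)\le l(E_2).
\end{equation}
For a shortest route, $l(E_2)$ is the minimum length $\tau$ of a join.

Given a route of length $P$, let $t_j(z)$ be the successive visits to an interior point $z$ of an edge, and let $g_j(z)=t_{j+1}(z)-t_j(z)$ be the \emph{gaps}. Sums over $j$ run over one period. The following lemma identifies the excess as a variance.

\begin{lem}\label{lem:var}
The value $\xi^*$ is the infimum of $\xi(R)$ over routes $R$, and every route satisfies
\begin{equation}\label{eq:var}
L\,\xi(R)=\frac1P\int_{\G}\sum_j\big(g_j(z)-L\big)^2dz .
\end{equation}
\end{lem}
\begin{proof}
We have $\overline\Delta=\frac1{2P}\int\sum_j g_j^2\,dz$, $\sum_jg_j=P$ and $\int\sum_j1\,dz=P$. Hence the right side of \eqref{eq:var} equals $2\overline\Delta-2L^2+L^2=L\xi(R)$.

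Now take a policy of finite AoI. We may set the initial ages to zero. Let $t\to\infty$ along a sequence that attains the lower limit. The age accumulated by time $t$ is $O(t)$ and is at least $\frac12\int\Delta(z,t)^2dz$, so $\int\Delta(z,t)dz=O(\sqrt t)$. Close up the walk after time $t$ by a walk of length at most $4L$ through all edges. This adds $O(\sqrt t)$ to the accumulated age. When the resulting route is repeated, each period starts with ages at most $4L$. This adds $O(1)$, because the policy covers $\G$ by some fixed time. Dividing by $t$ proves the first claim.
\end{proof}

For $R\in\F_2$, the two gaps at $z$ are $L\pm\delta(z)$ for some $\delta(z)\ge0$, which we call the \emph{displacement}. Equation \eqref{eq:var} becomes
\begin{equation}\label{eq:disp}
\xi(R)=\frac1{L^2}\int_{\G}\delta(z)^2dz .
\end{equation}

\begin{example}\label{ex:theta}
Join two nodes by $m\ge3$ paths of length 2, with $m$ odd. The tour of \cite{ALP} takes the paths in the order $1,\dots,m,1,\dots,m$. At position $u\in[0,2]$ of a path, the displacement is $|2-2u|$, so $\xd\le 2/(3m)$. By \eqref{eq:WX}, $\xc\ge1-1/m$. A postman route pays for one join in full. This tour shifts each of $m$ joins by about a $1/m$ fraction of $L$, and pays only the squares of the shifts.
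\end{example}

We next show that such shifts are unavoidable. Let $X_j(z)$ be the closed interval with endpoints $t_j(z)+L$ and $t_{j+1}(z)$. Its length is $|g_j(z)-L|$. We say that $z$ is \emph{off schedule} at time $t$ if $t\in X_j(z)$ for some $j$.

\begin{lem}\label{lem:parity}
Fix a route and mark one interior point on each edge. For almost every $t$, all but at most two nodes of $T$ are incident with an edge whose mark is off schedule at time $t$.
\end{lem}
\begin{proof}
A mark that is not visited in $(t-L,t]$ has $t_j+L\le t<t_{j+1}$ for some $j$. A mark that is visited at least twice has $t_{j+1}\le t<t_j+L$ for some $j$. In both cases it is off schedule.

The marks cut $\G$ into stars, one for each node. Suppose that the UAV is outside the star of $v\in T$ at times $t-L$ and $t$. In between, it crosses the marks around $v$ an even number of times. The number of these marks is odd, so one of them is not visited exactly once.
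\end{proof}

Let $f_e$ be the number of traversals of $e$ per unit time, so that $\sum_el(e)f_e=1$. Let $b_e$ and $c_e$ be the averages over $z\in e$ of $\frac1P\sum_j|g_j-L|$ and $\frac1P\sum_j(g_j-L)^2$. Then $\sum_el(e)c_e=L\xi(R)$. The triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:CS}
|Lf_e-1|\le b_e,\qquad b_e^2\le f_ec_e,\qquad\Big(\sum_el(e)b_e\Big)^2\le L\,\xi(R).
\end{equation}
A uniform point of $e$ is off schedule at a uniform time with probability at most $b_e$. Averaging Lemma~\ref{lem:parity} therefore gives, for all node weights $y\ge0$ that vanish outside $T$,
\begin{equation}\label{eq:cover}
\sum_{uv\in E}(y_u+y_v)\,b_{uv}\ge\sum_vy_v-2\max_vy_v .
\end{equation}

\begin{lem}[Lower bound]\label{lem:dual}
Let $y\ge0$ vanish outside $T$, and put $a_{uv}=(y_u+y_v)/l(uv)$. If $a_e\le\alpha\le2$ for all $e$, then
\[
\xi^*\ge(2-\alpha)\Big(\sum_vy_v-2\max_vy_v\Big)-\sum_el(e)a_e^2 .
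\]
\end{lem}
\begin{proof}
For every route, \eqref{eq:CS} gives
\[
\frac{c_e}L\ge\frac{b_e^2}{1+b_e}\ge2a_eb_e-a_e^2(1+b_e)\ge(2-\alpha)a_eb_e-a_e^2 .
\]
Multiply by $l(e)$, sum over $e$, and apply \eqref{eq:cover} and Lemma~\ref{lem:var}.
\end{proof}

\section{The Staggered Scheme}\label{sec:stagger}

In this section, we extend Example~\ref{ex:theta} to well-connected graphs. We define the routes in Section~\ref{sub:chain}, bound their gaps in Section~\ref{sub:space}, and determine the worst-case excess in Section~\ref{sub:worst}.

\subsection{Chains of Joins and Their Routes}\label{sub:chain}

\begin{defn}
A \emph{chain} is a partition of $E$ into joins $H_0,\dots,H_{m-1}$, where $m\ge3$ is odd and indices are taken modulo $m$, together with
\begin{itemize}
\item joins $I_i,O_i\subseteq H_i$ such that each $O_i\cup I_{i+1}$ is spanning;
\item closed trails $W_i^+$ and $W_i^-$ from a common root node, possibly empty, with edge sets $H_i\setminus O_i$ and $H_i\setminus I_i$.
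\end{itemize}
For $i=0,2,\dots,2m-2$ in turn, its \emph{staggered route} follows $W_i^+$, then an Eulerian cycle of $O_i\cup I_{i+1}$ from the root, and then $W_{i+1}^-$.
\end{defn}

The Eulerian cycles exist because the union of two disjoint joins is even. For $z\in H_i$, we define two positions:
\[
\pi^+(z)=\begin{cases}\text{time of $z$ along }W_i^+,&z\notin O_i,\\ l(H_i),&z\in O_i,\end{cases}
\]
\[
\pi^-(z)=\begin{cases}l(I_i)+\text{time of $z$ along }W_i^-,&z\notin I_i,\\ 0,&z\in I_i.\end{cases}
\]

\begin{lem}\label{lem:chain}
The staggered route belongs to $\F_2$. Let $w$ be the largest length of any $I_j$ or $O_j$. For $z\in H_i$,
\begin{enumerate}
\item[(a)] $\delta(z)\le l(H_{i-1})+l(H_i)+l(H_{i+1})$;
\item[(b)] $\delta(z)\le|\pi^+(z)-\pi^-(z)|+2w$, and the term $2w$ can be omitted if $z\notin I_i\cup O_i$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $u_0=0$ and $u_{i+1}=u_i+l(H_i)$ for $i\in\mathbb Z$, so that $u_{i+m}=u_i+L$. For even $i$, the route traverses $H_i\cup H_{i+1}$ once during $[u_i,u_{i+2}]$. As $m$ is odd, each join occurs in a period once with an even index $i$ and once with the odd index $i+m$. Its points are thus visited once in $[u_i,u_{i+2}]$ and once in $L+[u_{i-1},u_{i+1}]$, which gives (a).

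The first visit is at time $u_i+\pi^+(z)$, up to an error of at most $w$ when $z\in O_i$. The second is at time $L+u_i+\pi^-(z)$, up to an error of at most $w$ when $z\in I_i$. This gives (b).
\end{proof}

The next lemma distributes the edges that are not needed for parity.

\begin{lem}\label{lem:split}
Let $Z$ be an even set containing $2r$ disjoint spanning trees, each of length at most $w$. Let $\mu_1,\dots,\mu_r\ge0$ sum to 1. Then $Z$ can be partitioned into spanning even sets $Z_1,\dots,Z_r$ with $l(Z_i)\le\mu_il(Z)+\ell+3w$.
\end{lem}
\begin{proof}
Call the trees $F_i$ and $F_i'$. Split the other edges greedily into sets $N_i$ with $l(N_i)\le\mu_il(Z)+\ell$. For $i=1,\dots,r-1$, let $Z_i$ consist of $F_i$, $N_i$, the unused part of $F_{i-1}'$ (if $i>1$), and the subset of $F_i'$ that makes $Z_i$ even. The remaining edges form $Z_r$, which is even because $Z$ is.
\end{proof}

\subsection{Evenly Spaced Routes}\label{sub:space}

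\begin{thm}\label{thm:space}
Suppose that $\G$ has $m$ edge-disjoint spanning trees, where $m\ge3$ is odd. This holds in particular if $\G$ is $2m$-edge-connected. Then some route in $\F_2$ has all its gaps within $4L/m+4\ell$ of $L$.
\end{thm}
\begin{proof}
Partition $E$ into spanning sets $F_0,\dots,F_{m-1}$ with $\sum l(F_i)^2$ minimum. We claim that their lengths differ by at most $\ell$. By a theorem of Farber, Richter and Shank \cite{FRS}, a pair $(A,A')$ of disjoint spanning trees can be turned into $(A',A)$ by swapping one pair of edges at a time, so that both sets remain spanning trees. Moving the non-tree edges one by one, we can thus turn $(F_i,F_j)$ into $(F_j,F_i)$ through pairs of spanning sets. The difference of the two lengths changes sign, in steps of at most $2\ell$. At some stage its absolute value is at most $\ell$, and minimality proves the claim. Hence $l(F_i)\le L/m+\ell$.

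Put $A_0=\emptyset$. For $i=1,\dots,m-1$, choose $A_i\subseteq F_i$ so that $H_i=(F_{i-1}\setminus A_{i-1})\cup A_i$ is a join. The remaining set $H_0=F_{m-1}\setminus A_{m-1}$ is also a join, since $E$ is a join and $m-1$ is even. Each $H_i\cup H_{i+1}$ contains $F_i$, so $I_i=O_i=H_i$ defines a chain. Three consecutive joins lie within at most four of the sets $F_j$, and Lemma~\ref{lem:chain}(a) completes the proof.
\end{proof}

Thus every 10-edge-connected graph has a route in $\F_2$ with all gaps at least $L/5-4\ell$. No bound of this form holds for 3-edge-connected graphs: there are 3-connected cubic graphs whose paths, and hence trails, have only $o(n)$ edges \cite{GM}.

\subsection{The Worst-Case Excess}\label{sub:worst}

Let $\mathcal C(k,\lambda)$ be the class of $k$-edge-connected graphs with $\ell\le\lambda L$.

\begin{thm}\label{thm:worst}
For all integers $k\ge1$ and all $0<\lambda\le1$, with absolute implied constants,
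\[
\sup_{\mathcal C(k,\lambda)}\frac{\xi^*}L=\Theta\Big(\frac1{k^2}+\frac\lambda k\Big),\qquad
\sup_{\mathcal C(k,\lambda)}\frac{\xc}L=\Theta\Big(\frac1k\Big).
\]
For each graph in $\mathcal C(k,\lambda)$, a route $R\in\F_2$ with $\xi(R)/L=O(1/k^2+\lambda/k)$ can be found in polynomial time.
\end{thm}
\begin{proof}
\emph{Upper bounds.} Every route in $\F_1$ has $\xi\le L$, so assume $k\ge48$. Among $\lfloor k/2\rfloor$ disjoint spanning trees, the $\lfloor k/4\rfloor$ shortest have length at most $4L/k$ each. One of them contains a join, so $\xc\le\tau\le4L/k$.

Let $m\ge3$ be the largest odd integer not exceeding $\min(k/16,3/\lambda)$. Use $2m$ of the short trees to form disjoint spanning joins $J_0,\dots,J_{m-1}$, each made of one tree and part of another. Then $l(J_i)\le8L/k$. The other edges form an even set containing $2m$ further short trees. By Lemma~\ref{lem:split}, it splits into spanning even sets $Z_0,\dots,Z_{m-1}$ of length $O(L/m)$.

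Take $H_i=J_i\cup Z_i$ and $I_i=O_i=J_i$, and let $W_i^+=W_i^-$ be an Eulerian cycle of $Z_i$. All these steps take polynomial time. Lemma~\ref{lem:chain} gives $\delta\le8L/k$ on $Z_i$ and $\delta=O(L/m)$ on $J_i$. By \eqref{eq:disp},
\[
\frac{\xi(R)}L\le\frac{64}{k^2}+\frac{8m}k\cdot O\Big(\frac1{m^2}\Big)=O\Big(\frac1{k^2}+\frac\lambda k\Big).
\]

\emph{Lower bounds.} Increasing $k$ by a bounded factor, we may assume that $k\ge5$ is odd. Take a $k$-regular $k$-edge-connected graph with unit lengths, large enough to lie in $\mathcal C(k,\lambda)$. With $y=1$, \eqref{eq:cover} gives $\sum b_e\ge n/2-1$. Since $L=nk/2$, \eqref{eq:CS} yields
\[
\xi^*/L\ge(1-2/n)^2/k^2 .
\]
Moreover $L/k\le\tau\le L/2$, so \eqref{eq:WX} gives $\xc/L\ge1/(4k)$.

It remains to force $\xi^*/L=\Omega(\lambda/k)$ when $\lambda\ge1/k$. Glue two copies $A$ and $B$ of $K_{k+1}$ at one node. Give the edges of $A$ equal lengths with sum $1/2$. In $B$, give $r=\lceil1/\lambda\rceil\le k$ \emph{long} edges the length $1/(4r)$, and give the others equal lengths with sum $1/4$. This graph lies in $\mathcal C(k,\lambda)$ and has $L=1$.

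Consider a route with $\xi(R)\le1/64$. By \eqref{eq:CS}, it spends at least a fraction $1/4-\sum l(e)b_e\ge1/8$ of the time on long edges. So for at least $1/24$ of the time it is in the middle third of a long edge, at distance at least $\lambda/24$ from $A$. The clique $A$ has $k$ odd nodes. Averaging Lemma~\ref{lem:parity} over the marks shows that, at almost every time, the off-schedule points of $A$ have total length at least $\frac{k-2}{2k(k+1)}$. Finally, if $t\in X_j(z)$, then $|g_j(z)-L|\ge|t-t_{j+1}(z)|$, which is at least the distance from the UAV to $z$ at time $t$. Writing $(g_j-L)^2=\int_{X_j}|g_j-L|\,dt$ in \eqref{eq:var}, we obtain
\[
\xi(R)\ge\frac1{24}\cdot\frac\lambda{24}\cdot\frac{k-2}{2k(k+1)} .\qedhere
\]
\end{proof}

\section{Dense Graphs and Random Graphs}\label{sec:dense}

We now determine the excess of individual graphs. A graph has \emph{expansion} $d$ if at least $d|S|$ edges leave every node set $S$ with $|S|\le n/2$. We call $\G$ \emph{$\gamma$-dense} if it has expansion $\gamma n$ and all its lengths lie in $[\gamma,1]$. Define
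\begin{equation}\label{eq:Q}
Q=\min\Big\{\sum_el(e)x_e^2\ :\ \sum_{e\ni v}x_e\ge1\text{ for all }v\in T\Big\}.
\end{equation}
We will build a route that displaces most edges $e$ by about $Lx_e$. We need the following routing lemma.

\begin{lem}\label{lem:route}
Fix $0<\kappa\le1$ and let $n$ be large. In a simple graph with expansion $\kappa n$, take a list of node pairs in which each node occurs at most $\kappa^3n/240$ times. Then the pairs can be connected by edge-disjoint paths of at most $6/\kappa$ edges each, whose union has maximum degree at most $\kappa n/4$.
\end{lem}
\begin{proof}
See \ref{app:route}.
\end{proof}

\subsection{The Optimal AoI of Dense Graphs}

\begin{thm}\label{thm:dense}
Fix $\gamma>0$. Uniformly over $\gamma$-dense graphs, as $n\to\infty$,
\[
\xi^*=Q+o(1)\qquad\text{and}\qquad\xd=Q+o(1).
\]
Moreover, $Q\le1/\gamma$.
\end{thm}
\begin{proof}
The optimality conditions of \eqref{eq:Q} give $y\ge0$ with $l(uv)x_{uv}=y_u+y_v$, where $y_v>0$ only if $v\in T$ and $\sum_{e\ni v}x_e=1$. Hence $Q=\sum y_v$ and $y_v\le1/\deg(v)\le1/(\gamma n)$. Thus $Q\le1/\gamma$ and $0\le x_e\le2/(\gamma^2n)$. Lemma~\ref{lem:dual} gives $\xi^*\ge Q-O(1/n)$.

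It remains to bound $\xd$. Add $\varepsilon/n$ to every $x_e$, for a small fixed $\varepsilon>0$. This raises the objective by $O_\gamma(\varepsilon)$ and makes $x_e=\Theta(1/n)$. From now on, constants in $O$ and $\Theta$ depend only on $\gamma$ and $\varepsilon$. Fix a small $\rho>0$, and then $\eta>0$ sufficiently small in terms of $\rho$. The notation $o(\cdot)$ refers to $n\to\infty$ with all these parameters fixed. It suffices to build a chain whose staggered route satisfies
\begin{equation}\label{eq:goal}
\xi(R)\le\sum_el(e)x_e^2+O(\rho).
\end{equation}

\emph{Step 1: a reserve.} Put $\kappa=\rho\gamma/2$ and select each edge independently with probability $\rho$. A given set $S$ with $|S|\le n/2$ is left by fewer than $\kappa n|S|$ selected edges with probability at most $e^{-\rho\gamma n|S|/8}$. By a union bound, there is a set $\Er$ with expansion $\kappa n$ and maximum degree at most $2\rho n$.

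Put $D=\lfloor\eta n\rfloor$ and $C=2n\max_e x_e$. For $e\notin\Er$, let $s_e$ be the largest odd integer not exceeding $(1-C\rho)/(Dx_e)$. Then $s_e=\Theta(1/\eta)$, and
\begin{equation}\label{eq:s}
\frac1{s_e}\le(1+O(\rho))Dx_e,\qquad\sum_{e\ni v,\ e\notin\Er}\frac1{s_e}\ge D\quad(v\in T).
\end{equation}
At each $v\in T$, declare some of these edges \emph{active at $v$}, so that their values $1/s_e$ have sum in $[D-1,D]$. No edge is active at a node outside $T$. Put $\omega=\max_e1/s_e=\Theta(\eta)$.

\emph{Step 2: blocks.} A \emph{block} is a complete bipartite subgraph of $E\setminus\Er$ whose edges have a common value $s_e=s$, and which is of one of three kinds:
\begin{itemize}
\item a $K_{s,s}$ whose edges are active at both ends;
\item a $K_{2s,s}$ whose edges are active exactly at their ends in the larger side;
\item a $K_{2s,2s}$ whose edges are active at neither end.
\end{itemize}
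A node has odd degree in a block exactly when the block's edges are active at it, and its degree is then $s$.

Take a maximal family of edge-disjoint blocks in which no two nodes share more than $\sqrt n$ blocks. We claim that it covers all but $o(n^2)$ edges of $E\setminus\Er$. Otherwise, a positive proportion of all node pairs are uncovered edges with the same $s_e$ and the same number of active ends. Orient these edges, away from the active end if there is exactly one. The convexity count of K\H{o}v\'ari, S\'os and Tur\'an \cite{KST} shows that a positive proportion of all node tuples of the appropriate size form an uncovered block. Only $o(n^2)$ node pairs already share $\lfloor\sqrt n\rfloor$ blocks, so one of these blocks contains no such pair. This contradicts maximality.

Let $d(v)$ be the number of chosen blocks in which $v$ has odd degree. It is the sum of $1/s_e$ over the covered edges active at $v$. Thus $d(v)\le D$ and $\sum_{v\in T}(D-d(v))=o(n^2)$. There are $O(\eta^2n^2)$ blocks. Split each into one, two or four copies of $K_{s,s}$, which we call \emph{tiles}.

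\emph{Step 3: coloring.} The \emph{type} of a block consists of $s$, its kind, and its length rounded up to an integer. The number of types is bounded independently of $n$. For a type with $N$ blocks, create $\lceil N/D+\sqrt n\rceil$ auxiliary vertices, and assign each of these blocks to one of them independently at random. Represent each block by a hyperedge made of its odd-degree nodes, its auxiliary vertex and a private vertex. By Chernoff's inequality, some assignment has all degrees at most $(1+o(1))D$ and all codegrees at most $2\sqrt n$.

We apply the Pippenger--Spencer theorem \cite{PS} in the form given by Kahn \cite{Ka}: a hypergraph with bounded edge sizes, degrees at most $D'$ and codegrees $o(D')$ has a proper edge coloring with $(1+o(1))D'$ colors. We thus color the blocks with $m=(1+o(1))D$ colors, where we may take $m$ odd.

Let $Y_i$ be the union of the blocks of color $i$, and put $\Lambda_i=l(Y_i)$. The odd-degree nodes of $Y_i$ form a set $T\setminus U_i$, where $U_i\subseteq T$ has even size and
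\begin{equation}\label{eq:U}
\sum_i|U_i|=\sum_{v\in T}(m-d(v))=o(n^2).
\end{equation}
A color has at most $N/D+o(n)$ blocks of a type with $N$ blocks. Therefore
\begin{equation}\label{eq:Lambda}
\Lambda_i\le(1+O(\rho))L/D,\qquad\text{and $Y_i$ has $O(\eta n)$ tiles.}
\end{equation}

\emph{Step 4: time stamps.} Consider a tile with sides $\{a_h\}$ and $\{a'_h\}$, $h\in\mathbb Z_s$. Choose $r\in\mathbb Z_s$ and $u\in(0,1)$ uniformly, independently of each other and of the other tiles. The sets $M_j=\{a_ha'_{h+j+r}:h\in\mathbb Z_s\}$, for $1\le j\le s$, partition the tile into perfect matchings. For $1\le j<s$, the set $C_j=M_j\cup M_{j+1}$ is a Hamilton cycle of the tile. Give it the \emph{anchor} $a_j$ and the \emph{stamp} $(j-1+2u)/s$.

Within $Y_i$, let $\Phi_i^+(\sigma)$ be the total length of the cycles $C_j$ with $j$ odd and stamp at most $\sigma$. Let $\Phi_i^-(\sigma)$ be the same total for even $j$, plus the length of all the matchings $M_1$. In a tile of length $\Lambda$, each matching has expected length $\Lambda/s$, and the stamp of $C_j$ is uniform on $((j-1)/s,(j+1)/s)$. So for $\sigma\in[0,1]$, the tile's expected contributions to $\Phi^+_i(\sigma)$ and $\Phi^-_i(\sigma)$ are $\Lambda\min(\sigma,1-1/s)$ and $\Lambda\max(\sigma,1/s)$.

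Apply Hoeffding's inequality with deviation $n^{2/3}$ for all $i$ and all multiples $\sigma$ of $1/n$, and use monotonicity in between. Since $\omega\Lambda_i=O(n)$, we can fix the choices so that
\begin{equation}\label{eq:Phi}
\Phi_i^\pm(\sigma)=\sigma\Lambda_i+\begin{cases}o(n),&\omega\le\sigma\le1-\omega,\\O(n),&0\le\sigma\le1.\end{cases}
\end{equation}
We may also assume that the stamps are distinct and irrational.

\emph{Step 5: connections.} Fix a root. For each color $i$, we want paths that lead from the root through the anchors of all its cycles, in order of their stamps, and back to the root. We also want paths that pair up $U_i$. A node lies in at most $\omega n$ tiles, so it occurs in these requests at most $2\omega n+3m=O(\eta n)$ times. Lemma~\ref{lem:route} provides all the paths, edge-disjointly, in $\Er$.

The first family of paths forms a closed trail $B_i$. Give each of its paths the stamp of the cycle to which it leads, and give the last one the stamp 1. Delete cycles from the union of the second family to obtain a forest $K_i$ whose odd-degree nodes are $U_i$. Then $l(K_i)<n$, and $\sum_il(K_i)=o(n^2)$ by \eqref{eq:U}.

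\emph{Step 6: the chain.} Each $Y_i\cup B_i\cup K_i$ is a join. As $m$ is odd, the set $Z$ of all other edges is even. It has length $O(\rho n^2)$ and expansion $3\kappa n/4$, so it contains at least $\kappa n/3$ disjoint spanning trees. Put $q=\lfloor\kappa n/(6m)\rfloor=\Theta(\rho/\eta)$. By Lemma~\ref{lem:split}, $Z$ splits into $mq$ spanning even sets $Z_{i,h}$, $1\le h\le q$, each of length $O(n)$. Give $Z_{i,h}$ the stamp $h/q$, and define
\begin{gather*}
H_i=Y_i\cup B_i\cup K_i\cup\bigcup_hZ_{i,h},\\
I_i=K_i\cup\bigcup M_1,\qquad O_i=K_i\cup Z_{i,q}\cup\bigcup M_s,
\end{gather*}
where the last two unions run over the tiles of $Y_i$. Since $s$ is odd, a tile has the same odd-degree nodes as each of its perfect matchings. Hence $I_i$ and $O_i$ are joins. They have length $O(n)$, and $O_i$ is spanning.

The trail $W_i^+$ follows $B_i$ and makes excursions in order of their stamps. It goes around each $C_j$ with $j$ odd, from its anchor, and around each $Z_{i,h}$ with $h<q$, from the current node. The trail $W_i^-$ does the same with the even $j$ and all the $Z_{i,h}$. This defines a chain.

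\emph{Step 7: displacements.} Let $\Psi_i(\sigma)$ be the total length of the paths of $B_i$ and the sets $Z_{i,h}$ that have stamp at most $\sigma$. An interval of length $2\omega$ contains $O(1)$ stamps from each tile. So the paths with stamps in it have total length $O(\eta n/\kappa)\le\rho n$. It contains at most one number $h/q$, since $q\omega=O(\rho)$. Across such an interval, $\Psi_i$ therefore grows by $O(n)$, and by at most $\rho n$ if the interval contains no $h/q$.

For $z\in H_i\setminus K_i$, let $\sigma^\pm$ be the stamp of the path or excursion of $W_i^\pm$ that contains $z$. Set $\sigma^+=1$ if $z\in O_i$, and $\sigma^-=0$ if $z\in I_i$. Then $|\sigma^+-\sigma^-|\le2\omega$, and
\begin{equation}\label{eq:pos}
\begin{aligned}
\pi^+(z)&=\Phi_i^+(\sigma^+)+\Psi_i(\sigma^+)+O(n),\\
\pi^-(z)&=\Phi_i^-(\sigma^-)+\Psi_i(\sigma^-)+l(K_i)+O(n).
\end{aligned}
\end{equation}
By \eqref{eq:Phi} and Lemma~\ref{lem:chain}(b), $\delta(z)=O(n)$ for all such $z$.

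Now suppose that $z$ lies on an edge $e\in M_j$ with $1<j<s$. Then $|\sigma^+-\sigma^-|=1/s_e$, and the errors in \eqref{eq:pos} are at most $2s$, which bounds the length of one cycle. Call such an edge \emph{good} if $l(K_i)\le\rho n$, and the closed interval between $\sigma^+$ and $\sigma^-$ lies in $[\omega,1-\omega]$ and contains no $h/q$. On a good edge, Lemma~\ref{lem:chain}(b) with \eqref{eq:s}, \eqref{eq:Lambda} and \eqref{eq:Phi} gives
\[
\delta(z)\le\Lambda_i/s_e+O(\rho n)\le Lx_e+O(\rho n).
\]

Only $O(\rho n^2)$ edges are not good. Indeed, $O(\rho n^2)$ edges lie outside the tiles. Only $o(n)$ colors have $l(K_i)>\rho n$, and their tiles have $o(n^2)$ edges. In every other tile, at most $2q+O(1)=O(\rho s)$ of the $s$ matchings fail.

Finally, $l(H_i)=O(n/\eta)$ for all $i$. Hence $\delta=O(n/\eta)$ on the forests $K_i$, whose total length is $o(n^2)$. Altogether,
\[
\int_{\G}\delta(z)^2dz\le L^2\sum_el(e)x_e^2+O(\rho n^4).
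\]
Since $L=\Theta(n^2)$, Equation \eqref{eq:disp} gives \eqref{eq:goal}.
\end{proof}

When there are many odd nodes, duplicating almost every edge is also necessary within $\F_1$.

\begin{cor}\label{cor:long}
Fix $\gamma>0$, and let $\G$ be $\gamma$-dense with $|T|\ge\gamma n$. As $n\to\infty$, we have $\xc=\Theta(n)$, and every route that is optimal within $\F_1$ has $l(E_1)\le2Q+o(1)$. In the complete graph with unit lengths and large even $n$, every such route traverses all edges twice.
\end{cor}
\begin{proof}
We have $\gamma^2n/2\le\tau\le n$, so \eqref{eq:WX} gives $\xc=\Theta(n)$. For a route optimal within $\F_1$, \eqref{eq:WX} and Theorem~\ref{thm:dense} give $l(E_1)l(E_2)\le2L(Q+o(1))$. The smaller factor is therefore $O(1)$, and it must be $l(E_1)$ because $l(E_2)\ge\tau$. Thus $l(E_2)=L-O(1)$, and the bound follows. In the complete graph, $Q=\frac{n}{2(n-1)}$, while a nonempty even set has at least three edges.
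\end{proof}

\subsection{Erd\H{o}s--R\'enyi Graphs}

The experiments in \cite{WX} use $G(n,p)$ with lengths uniform on $(0,10)$. This is case (b) below, in which very short edges change the order of the answer.

\begin{thm}\label{thm:random}
Fix $0<p<1$, and give the edges of $G(n,p)$ independent lengths from a fixed distribution. The following hold with probability tending to 1 as $n\to\infty$.
\begin{enumerate}
\item[(a)] If the distribution is supported on a compact subset of $(0,\infty)$ and has harmonic mean $h$, then $\xi^*$ and $\xd$ equal $h/(3p)+o(1)$, whereas $\xc=\Theta(n)$.
\item[(b)] If it is uniform on $(0,10)$, then $\xi^*$ and $\xd$ equal $(10+o(1))/(3p\ln n)$, whereas $\xc=\Omega(1)$.
\end{enumerate}
\end{thm}
\begin{proof}
With high probability, the graph has the following properties.
\begin{quote}
$(\ast)$ It has expansion $pn/4$, and $|T|=n/2+O(n^{2/3})$. Every node has $pn/2+O(n^{2/3})$ neighbors in each of $T$ and $V\setminus T$.
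\end{quote}
The expansion and the degrees follow from Chernoff's inequality. For the rest, split $V$ into halves, and condition on the edges within each half and the edges at a given node. The degree parities of the other nodes in either half are then independent, with exponentially small bias. Chernoff's inequality and a union bound give $(\ast)$.

The excess is proportional to the scale of the lengths, so we may assume that they are at most 1. In case (a), put $y_v=2h/(3pn)$ on $T$ and $y_v=0$ elsewhere, and let $a_{uv}=(y_u+y_v)/l(uv)$. By $(\ast)$ and Hoeffding's inequality, $\sum_{e\ni v}a_e=1+o(1)$ for all $v\in T$. Hence
\[
\sum_el(e)a_e^2=\sum_vy_v\sum_{e\ni v}a_e=\frac h{3p}+o(1).
\]
Lemma~\ref{lem:dual} gives $\xi^*\ge h/(3p)-o(1)$. A multiple $(1+o(1))a$ is feasible in \eqref{eq:Q}, so Theorem~\ref{thm:dense} gives the matching upper bound on $\xd$. Corollary~\ref{cor:long} gives $\xc=\Theta(n)$. Part (b) is proved in \ref{app:unif}.
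\end{proof}

\section{Conclusions and Future Research}\label{sec:end}

The AoI above the Eulerian bound is half the variance of the return times, and parity forces part of this variance at the odd nodes. A postman route places the parity correction on one join, while a staggered route shares it among many. This gives the optimal worst-case order for every edge connectivity and maximum edge length, and the exact second-order term for $\gamma$-dense graphs and for dense random graphs.

Our results compare the best routes of the two schemes, so they are consistent with the experiments of \cite{WX} on random and greedy routes. On dense graphs the gain is in a lower-order term, and Theorems~\ref{thm:dense} and~\ref{thm:random} give no useful bounds at small sizes. A practical version of these routes would be of interest. We also leave open the sharp constants in Theorem~\ref{thm:worst}, and the least edge connectivity, between 4 and 10, that guarantees a route in $\F_2$ with all gaps at least $\Omega(L)-O(\ell)$.

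\appendix
\section{Proof of Lemma \ref{lem:route}}\label{app:route}

We connect the pairs one at a time, using the empty path for a pair of equal nodes. Call a node \emph{full} once it is interior to at least $\kappa n/20$ paths. Full nodes are not used as interior nodes again. Every node thus meets at most $\kappa^3n/240+\kappa n/10+2\le\kappa n/4$ used edges. There are at most $\kappa^3n^2/480$ earlier paths, each with at most $6/\kappa$ edges, so at most $\kappa n/4$ nodes are full.

Delete the used edges and all full nodes other than the current pair. In the remaining graph, at least $\kappa n|S|/2$ edges leave every set $S$ of at most half the nodes. So this graph is connected and has minimum degree at least $\kappa n/2$. A node is adjacent to at most three nodes of a shortest path. Hence a shortest path between the current pair has at most $6/\kappa$ nodes. \qed

\section{Proof of Theorem \ref{thm:random}(b)}\label{app:unif}

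We scale the lengths to be uniform on $(0,1)$ and condition on a graph satisfying $(\ast)$. All estimates below hold with high probability. In particular, $L=\Theta(n^2)$.

\emph{Postman routes.} Fewer than $n/8$ edges are shorter than $1/(5pn)$, while a join has at least $|T|/2$ edges. Hence $\tau=\Omega(1)$. Since also $\tau\le n$, \eqref{eq:WX} gives $\xc=\Omega(1)$.

\emph{Lower bound.} Put $\theta=1/(n\sqrt{\ln n})$ and $y_0=2/(3pn\ln n)$. Only $o(n)$ edges are shorter than $\theta$. Set $y_v=y_0$ at the nodes of $T$ that meet no such edge, and $y_v=0$ elsewhere. Then $\sum y_v=(1+o(1))/(3p\ln n)$ and $\max a_e\le2y_0/\theta=o(1)$.

Let $\nu_e$ be the number of ends of $e$ in $T$. By $(\ast)$, $\sum\nu_e^2=(\frac34+o(1))pn^2$. The sum of $\nu_e^2/l(e)$ over edges with $l(e)\ge\theta$ has mean $(\frac34+o(1))pn^2\ln n$ and variance $O(n^2/\theta)$. By Chebyshev's inequality, $\sum l(e)a_e^2\le(1+o(1))/(3p\ln n)$. Lemma~\ref{lem:dual} now gives $\xi^*\ge(1-o(1))/(3p\ln n)$.

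\emph{Many short joins.} Fix a small $\varepsilon>0$, and declare each edge \emph{spare} independently with probability $\varepsilon$. Let $s$ range over the numbers $n^{\varepsilon-1}(1+\varepsilon)^j\le n^{-\varepsilon}$ with $j=0,1,\dots$. There are at least $(1-2\varepsilon)\varepsilon^{-1}\ln n$ of them. For each $s$, let $\G_s$ consist of the non-spare edges with $\nu_e\ge1$ and $l(e)/\nu_e\in[s,(1+\varepsilon)s)$. Put
\[
d_s=\tfrac32(1-\varepsilon)\varepsilon pns=\Omega(n^\varepsilon).
\]
By Chernoff's inequality, each node of $T$ has degree $(1+O(n^{-\varepsilon/3}))d_s$ in $\G_s$, and any two nodes have at most $n^{-\varepsilon/3}d_s$ common neighbors there.

At each node outside $T$, pair up its edges of $\G_s$, discarding at most one. Regard each pair as a single edge. Together with the edges inside $T$, this gives a loopless multigraph on $T$ with average degree $(1+O(n^{-\varepsilon/3}))d_s$. By Vizing's theorem \cite{Vi}, its chromatic index is at most its maximum degree plus its maximum multiplicity. So it splits into $(1+O(n^{-\varepsilon/3}))d_s$ matchings, which miss $O(n^{1-\varepsilon/3})$ nodes of $T$ on average. Keep $\lfloor(1-\varepsilon)d_s\rfloor$ matchings that miss at most $n^{1-\varepsilon/4}$ nodes each. As an edge set of $\G$, each has length at most $(1+\varepsilon)s|T|$.

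To complete these sets to joins, distribute the spare edges with $n^{-\varepsilon/8}l(e)\in[s,(1+\varepsilon)s)$ at random among $\lceil d_s\rceil$ classes. Each class is a random subgraph of $\G$ with edge probability $p'=\Theta(n^{\varepsilon/8-1})$. By Chernoff's inequality and a union bound, all classes have maximum degree at most $2p'n$ and expansion $p'pn/8$. Balls in a class thus grow by a factor of at least $1+p/16$ until they contain more than half the nodes. So any two nodes are connected by a path of $O(\ln n)$ edges.

Give each kept matching its own class. Pair up its missed nodes by such paths, and add their symmetric difference. This produces a join, at an extra length of $O(n^{1-\varepsilon/8}s\ln n)=o(ns)$.

For each $s$, we now have $\lfloor(1-\varepsilon)d_s\rfloor$ joins of length at most $(1+2\varepsilon)sn/2$, and all the joins are disjoint. Discard one if necessary to make their total number $m$ odd. Call them $J_i$, and put $w_i=l(J_i)$. Each $s$ contributes at least $(1-O(\varepsilon))3p\varepsilon$ to $\sum1/w_i$. Hence
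\[
\Gamma:=\sum_i\frac1{w_i}\ge(1-O(\varepsilon))\,3p\ln n,\qquad m=O(n^{1-\varepsilon}),\qquad w_i=O(n^{1-\varepsilon}).
\]

\emph{The route.} The joins use only edges shorter than $n^{-\varepsilon/2}$, and each node meets $o(n)$ such edges. The other edges therefore form an even set with $\Omega(n)$ disjoint spanning trees. Put $\mu_i=1/(\Gamma w_i)$. By Lemma~\ref{lem:split}, this set splits into $2m$ spanning even sets $Z_i$ and $Z_i'$ with $l(Z_i)\le\mu_iL+O(n)$ and $l(Z_i')=O(n)$.

Take $H_i=J_i\cup Z_i\cup Z_i'$, $I_i=J_i$ and $O_i=J_i\cup Z_i'$. Let $W_i^+$ be an Eulerian cycle of $Z_i$, and let $W_i^-$ be the same cycle followed by an Eulerian cycle of $Z_i'$. By Lemma~\ref{lem:chain}(b), the displacement is at most $w_i$ on $Z_i$, is $O(n)$ on $Z_i'$, and is at most $\mu_iL+O(n)$ on $J_i$. Equation \eqref{eq:disp} gives
\[
\xd\le\sum_iw_i\mu_i^2+O(n^{-\varepsilon})=\frac1\Gamma+O(n^{-\varepsilon})\le\frac{1+O(\varepsilon)}{3p\ln n}.
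\]
Since $\varepsilon$ is arbitrary and $\xi^*\le\xd$, multiplying the lengths by 10 completes the proof. \qed

\end{document}
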